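# Estimation of Densities and Their Laplacians at a Point when the Sphere Is Not Exactly Round

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observations lie, without noise, on an unknown star-shaped hypersurface of $\mathbf R^{d+1}$, $d\ge2$, whose log-radius has Hölder smoothness $1+\alpha$. Their density with respect to surface area, regarded as a function of direction, is bounded away from zero and has Hölder smoothness $s$. The density, or an iterated spherical Laplacian of it of differential order $r<s$, is estimated at a point. For given $s$ and $\alpha$, the minimax mean squared error is shown to be of exact order $n^{-2(s-r)\beta}$, where
$$\beta=\min\left\{\frac1{2s+d},\ \frac{4\alpha(d+2\alpha)}{d(4\alpha s+2\alpha d+sd)}\right\}.$$
In particular, the rates known for the round sphere remain attainable for every $s$ if and only if $\alpha\ge(\sqrt5-1)d/8$.

**AMS subject classifications.** Primary: 62G07. Secondary: 62H11, 62C20.

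**Key words and phrases.** Estimation of derivatives, Laplace operator, minimax lower bound, spherical data, surface area, unknown manifold.

## 1 Introduction

A density on a surface is a ratio of probability to area. When the surface is the unit sphere $S_d\subset\mathbf R^{d+1}$, with Lebesgue measure $\mu$, the area is known and only the probability has to be estimated. In the kernel estimator
$$\hat f_n(x)=\frac{c(\kappa)}n\sum_{j=1}^nL(\kappa\arccos(x'X_j)),\qquad c(\kappa)^{-1}=\int_{S_d}L(\kappa\arccos(x'y))\,d\mu(y),$$
this knowledge enters through $c(\kappa)$. Klemelä (manuscript) constructs from such kernels estimators of the iterated Laplacian $\Delta^{r/2}f(x_0)$ and of the derivative $D^rf(x_0)$ of Hall, Watson, and Cabrera (1987). For a density of smoothness $s$, their mean squared error is $O(n^{-2(s-r)/(2s+d)})$.

This article determines how far that rate extends when the sphere is replaced by an unknown deformation of it. Fine corrugations add area and are hard to see in a sample, so the denominator of the density becomes uncertain. We find the exact smoothness of the surface at which the spherical rate is lost, and the minimax rate below that smoothness. The bounds match without logarithmic factors.

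Estimation of an unknown manifold has been studied by Aamari and Levrard (2019), and estimation of a measure on it by Divol (2022). Bertin and Klutchnikoff (2026) study pointwise rates on geometrically complex domains. The closest work is Berenfeld and Hoffmann (2021), who estimate a density of smoothness $s$ at a point of an unknown manifold of smoothness $1+\alpha$. They obtain the mean squared error $n^{-2m/(2m+d)}$, $m=\min\{\alpha,s\}$, and prove it optimal when $\alpha\ge s$. For curves they remove the dependence on $\alpha$. To our knowledge, the optimal rate has not been found for $d\ge2$ and $\alpha<s$. We find it for star-shaped hypersurfaces. Our model is not identical to theirs: they assume positive reach and measure smoothness in geodesic coordinates, whereas we use the direction as the coordinate.

Several tools come from earlier work. Enlarging a surface by corrugations goes back to Nash (1954). Close pairs of observations are used for quadratic functionals by Bickel and Ritov (1988), Robins et al. (2008), Shen et al. (2020), and Kennedy et al. (2024). Bounded variables with normal moments appear in the lower bounds of Wang et al. (2008) and Shen et al. (2020).

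Section 2 defines the model and states the theorem. Section 3 proves the lower bound. Section 4 constructs an estimator attaining it. Section 5 compares the rate with earlier ones. The longer proofs are collected in the Appendix.

## 2 Preliminaries

For $t>0$, let $l$ be the largest integer smaller than $t$. The Hölder norm $\|\phi\|_t$ is the sum of the supremum norms of $\nabla^j\phi$, $0\le j\le l$, and the Hölder constant of $\nabla^l\phi$ with exponent $t-l$. We also use the scaled norms
$$|\phi|_{k,\rho}=\max_{0\le j\le k}\rho^j\sup\|\nabla^j\phi\|,\qquad0<\rho\le1.$$
They satisfy the usual product and chain rule bounds uniformly in $\rho$, and
$$\|\phi\|_t\le C\rho^{-t}|\phi|_{\lceil t\rceil,\rho}.\tag{1}$$
Norms of a function on $S_d$ are those of $y\mapsto\phi(y/\|y\|)$ on $1/2\le\|y\|\le2$. Distances on $S_d$ are Euclidean, and $\omega_d=\mu(S_d)$.

A function $u:S_d\to\mathbf R$ defines the surface $\{e^{u(x)}x:x\in S_d\}$. Its area element is $e^{ud}J(\nabla u)\,d\mu$, where $J(P)=(1+\|P\|^2)^{1/2}$. We observe $n$ independent points of this surface, whose density with respect to area at $e^{u(x)}x$ is $f(x)$. Equivalently, we observe
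$$(X_j,u(X_j)),\quad j=1,\dots,n,\qquad\text{where }X_j\text{ has }\mu\text{-density }fe^{ud}J(\nabla u).\tag{2}$$
Spherical data correspond to $u=0$.

Fix $A>\max\{\omega_d,1/\omega_d\}$. Let $\mathbf M$ be the set of pairs $(f,u)$ such that
$$\|f\|_s\le A,\qquad f\ge1/A,\qquad\|u\|_{1+\alpha}\le A,\qquad\int fe^{ud}J(\nabla u)\,d\mu=1.$$
When $s\le1+\alpha$, the condition on $f$ is, up to constants, the usual Hölder condition on the surface itself.

Let $r\ge0$ be even and $x_0\in S_d$. Let $Tf$ denote either $\Delta^{r/2}f(x_0)$, where $\Delta$ is the Laplace operator of $S_d$, or $D^rf(x_0)$. The latter is the average, over unit vectors orthogonal to $x_0$, of the $r$th directional derivative of $f(y/\|y\|)$ at $x_0$. In the chart
$$z\mapsto(x_0+z)/\|x_0+z\|,\qquad z\in x_0^\perp\cong\mathbf R^d,\tag{3}$$
both are a positive multiple of the Euclidean $\Delta_z^{r/2}f(0)$ plus derivatives of lower order. Both vanish on constants when $r\ge2$. Define
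$$\mathcal R_n=\inf_{\hat T}\sup_{(f,u)\in\mathbf M}\mathrm E(\hat T-Tf)^2,$$
where the infimum is over all estimators based on (2).

**Theorem 2.1** *Let $d\ge2$ and $\alpha>0$, let $r\ge0$ be even, and let $s>r$. Put*
$$\beta=\min\left\{\frac1{2s+d},\ \frac{4\alpha(d+2\alpha)}{d(4\alpha s+2\alpha d+sd)}\right\}.$$
*There are constants $c,C>0$, depending only on $d,r,s,\alpha,A$, such that for all large $n$,*
$$c\,n^{-2(s-r)\beta}\le\mathcal R_n\le C\,n^{-2(s-r)\beta}.$$

The second term attains the minimum if and only if $(4\alpha/d)(1+4\alpha/d)\le2s/(2s+d)$, that is,
$$\alpha\le\alpha^*=\frac d8\left(\sqrt{\frac{10s+d}{2s+d}}-1\right).\tag{4}$$
The first form of the condition shows that $\alpha^*<\min\{d/4,s/2\}$.

When $\alpha\le\alpha^*$, both proofs use the quantities
$$\epsilon=n^{-1/d},\qquad h=n^{-\beta},\qquad\delta=h^{s/(2\alpha)},\qquad\lambda=\delta/\epsilon.$$
Here $\epsilon$ is the spacing of the sample, $h$ is the bandwidth, and $\delta$ is the wavelength of the corrugations. By the definition of $\beta$,
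$$nh^d\lambda^{d+4\alpha}=1,\qquad n^2h^d\delta^d=\lambda^{-4\alpha},\qquad(nh^d)^{-1}\le h^{2s}=\delta^{4\alpha}.\tag{5}$$
In particular, $\lambda=(\epsilon/h)^{d/(d+4\alpha)}$. Since $n^{-1/(2s+d)}\le h\le1$, it follows that
$$h,\quad\epsilon/h,\quad\lambda,\quad\epsilon^2/\delta\quad\text{are negative powers of }n.\tag{6}$$
Throughout, $n$ is large and constants do not depend on $n$.

## 3 The Lower Bound

Until the last paragraph of this section, let $\alpha\le\alpha^*$. The surfaces will have three layers. Corrugations of wavelength $\delta$ change the area. Coarser random bumps conceal them from close pairs of observations. A much finer layer, in which no pair of observations falls within one wavelength, removes the higher order terms of the area element.

Let us begin with the finest layer. It allows the relation in (2) between $f$, $u$, and the density of the directions to be relaxed. Fix $A_0$ with $\max\{\omega_d,1/\omega_d\}<A_0<A$.

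**Definition 3.1** *Given constants $C_0,C_1,\dots$, a triple $(f,u,p)$ of smooth functions on $S_d$ is admissible if*

(i) $\|f\|_s\le A_0$, $f\ge1/A_0$, $\|u\|_{1+\alpha}\le A_0$, *and $p$ is a probability density,*

(ii) $p=fe^{ud}J(\nabla u)(1+\eta)$, *where $|\nabla u|_{k,\delta}\le C_k\epsilon^\alpha$ and $|\eta|_{k,\delta}\le C_k\epsilon^{3\alpha}\delta^\alpha$ for all $k$.*

**Lemma 3.2** *There are normal distributions $G_n$ with the following property. To each admissible triple one can assign a prior on $\mathbf M$, concentrated on pairs $(cf,\tilde u)$ with $1/2\le c\le2$, under which the law of the data is within $o(1)$ in total variation of the law of*
$$(X_j,u(X_j)+N_j),\qquad j=1,\dots,n.$$
*Here $X_j\sim p$ and $N_j\sim G_n$ are all independent. The bound is uniform over admissible triples.*

Lemma 3.2 is proved in the Appendix. We now construct two random admissible triples. They depend on a small fixed $\gamma\in(0,1)$, and the constants $C$ in this construction do not depend on $\gamma$.

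Since $4\alpha<d$, we can choose $b_0$ and $b_1$ with
$$\frac{d+4\alpha}{2d}<b_0<1,\qquad\alpha<b_1<\min\{d/4,\ \alpha/b_0\}.\tag{7}$$
Fix an integer $N\ge3$ such that $\lambda^{(\alpha-b_0b_1)N}\le n^{-3}$.

For $\rho>0$, let $\mathcal Z_\rho$ be a maximal $\rho$-separated subset of $S_d$. Let $\chi:\mathbf R^{d+1}\to[0,1]$ be smooth, with $\chi(y)=1$ for $\|y\|\le2$ and $\chi(y)=0$ for $\|y\|\ge3$. Put $\chi_{\rho,z}(x)=\chi((x-z)/\rho)$. For each $\rho$, these functions have supports of bounded overlap as $z$ ranges over $\mathcal Z_\rho$.

*The corrugations.* For $z\in\mathcal Z_\delta$, put $\psi_z=\chi_{\delta,z}/(\sum_{y\in\mathcal Z_\delta}\chi_{\delta,y}^2)^{1/2}$, so that $\sum_z\psi_z^2=1$.

Take a smooth $\varphi_0$ with compact support in the open unit ball of $\mathbf R^d$, such that $\Delta_z^{r/2}(\sin^2\varphi_0)(0)\ne0$. Define $\varphi$ on $S_d$ as $\varphi_0(z/h)$ in the chart (3), and as zero elsewhere. Its support lies in $B_0=\{x:\|x-x_0\|<h\}$. With a unit vector $\mathbf e\perp x_0$, define the unit vectors
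$$U_0(x)=(1,0,0),\qquad U_1(x)=\big(\cos\varphi,\ \sin\varphi\cos(\mathbf e'x/\delta),\ \sin\varphi\sin(\mathbf e'x/\delta)\big).$$

Let $\xi_z\in\mathbf R^3$, $z\in\mathcal Z_\delta$, have independent, identically distributed, bounded coordinates whose first $N$ moments are standard normal. Gauss–Hermite quadrature provides such a distribution. Put $\tau=\gamma^2\delta^\alpha$ and
$$w_i(x)=\tau\delta\sum_z\psi_z(x)\,\xi_z'U_i(x),\qquad i=0,1.$$
Then
$$\mathrm Ew_i(x)^2=\tau^2\delta^2,\qquad\tfrac12\mathrm E\|\nabla w_1(x)\|^2-\tfrac12\mathrm E\|\nabla w_0(x)\|^2=\theta(x),\tag{8}$$
where
$$\theta=\frac{\tau^2}2\left[\delta^2\|\nabla\varphi\|^2+(1-(\mathbf e'x)^2)\sin^2\varphi\right].$$
As a function of $z/h$, the function $2\theta/\tau^2$ converges with all derivatives to $\sin^2\varphi_0$. Since $\tau^2=\gamma^4h^s$,
$$\|\theta\|_s\le C\gamma^4,\qquad|T\theta|\ge c\gamma^4h^{s-r}.\tag{9}$$

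*The coarse bumps.* Let $\mathcal S$ be the set of numbers $2^{-j}\epsilon$, $j\ge0$, that are at least $\epsilon\lambda^{b_0}$. Let $\rho_0=\min\mathcal S$. Then $\delta/\rho_0\to0$ and $\rho_0/\epsilon\to0$.

Let $\zeta_{\rho,z}\in\mathbf R^{d+2}$ be independent of each other and of the $\xi_z$. Their common density is $\pi_0^4$, where $\pi_0\ge0$ is smooth and compactly supported. Put
$$\sigma_\rho=\gamma\epsilon^\alpha(\rho/\epsilon)^{b_1},\qquad v(x)=\sum_{\rho\in\mathcal S}\sigma_\rho\sum_{z\in\mathcal Z_\rho}\chi_{\rho,z}(x)\,\zeta_{\rho,z}'\binom{\rho}{x-z}.$$
Thus each bump is a random affine function near its centre.

*The triples.* For $i=0,1$, put
$$u_i=v+w_i,\qquad m_i=e^{u_id}J(\nabla v)\left[1+\nabla v'\nabla w_i+\tfrac12\|\nabla w_i\|^2-i\theta\right],\tag{10}$$
$$Z_i=\int m_i\,d\mu,\qquad p_i=m_i/Z_i,\qquad f_i=(1-i\theta)/Z_i.$$

**Lemma 3.3** *For small $\gamma$ and large $n$, the triples $(f_i,u_i,p_i)$ are admissible for all values of $(\zeta,\xi)$, with constants $C_k$ not depending on $n$.*

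*Proof.* By (1), $\|w_i\|_{1+\alpha}\le C\gamma^2$ and
$$\|v\|_{1+\alpha}\le C\gamma\sum_{\rho\in\mathcal S}(\rho/\epsilon)^{b_1-\alpha}\le C\gamma.$$
Also $|\nabla v|_{k,\delta}\le C_k\epsilon^\alpha$, $|\nabla w_i|_{k,\delta}\le C_k\delta^\alpha$, and $|\theta|_{k,\delta}\le C_k\delta^{2\alpha}$. We have $m_i\to1$ and $Z_i\to\omega_d$ uniformly, so (i) follows from (9).

Write $y=\nabla v'\nabla w_i+\frac12\|\nabla w_i\|^2$ and $q=\|\nabla v\|^2$. Then
$$1+\eta=\frac{1+y-i\theta}{(1-i\theta)\sqrt{1+2y/(1+q)}}.$$
Hence $\eta=yF(y,q,i\theta)$, where $F$ is smooth near the origin and $F(0)=0$. In every norm $|\cdot|_{k,\delta}$, the first factor is $O(\epsilon^\alpha\delta^\alpha)$ and the second is $O(\epsilon^{2\alpha})$. This gives (ii). □

Under hypothesis $i$, give $(\zeta,\xi)$ the distribution whose density with respect to the above product law is proportional to $Z_i^n$. This choice cancels the normalizing constant in the likelihood. Given $(\zeta,\xi)$, draw $X_1,\dots,X_n$ independently from $p_i$. Let $\mathbf P_i$ be the resulting joint law.

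**Lemma 3.4** *The laws of $(X_j,u_i(X_j))_{j\le n}$ under $\mathbf P_i$, $i=0,1$, are within $C\gamma+o(1)$ of each other in total variation.*

Lemma 3.4 is proved in the Appendix.

*Proof of the lower bound in Theorem 2.1.* Mix the priors of Lemma 3.2 over the random triples. Adding the variables $N_j$ cannot increase total variation. So, for a small fixed $\gamma$, Lemma 3.4 gives two priors on $\mathbf M$ under which the laws of the data are within $1/2$ of each other. Under the first, $f$ is constant. Under the second, $f$ is a multiple of $1-\theta$, with a factor bounded away from zero.

If $r\ge2$, then $Tf=0$ under the first prior, and by (9), $|Tf|\ge c_1h^{s-r}$ under the second, for some $c_1>0$. The two error probabilities of the test $|\hat T|\ge c_1h^{s-r}/2$ sum to at least $1/2$. Hence $\mathcal R_n\ge c_1^2h^{2(s-r)}/16$.

If $r=0$, apply the same argument to $f(x_0)-f(-x_0)$. Because $\mathbf M$ is invariant under $x\mapsto-x$, the minimax risk for this difference is at most $4\mathcal R_n$.

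Finally, let $\alpha>\alpha^*$. Take $u=0$ and define $\varphi$ with $h=n^{-1/(2s+d)}$. Compare the uniform density with the density proportional to $1-\gamma h^s\sin^2\varphi$. Both are allowed for small $\gamma$. Their $\chi^2$ divergence is at most $C\gamma^2/n$, and their values of $T$ differ by at least $c\gamma h^{s-r}$. The same testing argument applies. □

## 4 The Estimator

Lowering $\alpha$ enlarges $\mathbf M$, up to a change in $A$, and $\beta$ is constant for $\alpha\ge\alpha^*$. So we may assume $\alpha\le\alpha^*$. In particular, $\alpha<s$.

In this section we work in the chart (3). The variable $x$ is in $\mathbf R^d$, and gradients and integrals are Euclidean. The directions that fall in the chart have the subprobability density
$$p(x)=f(x)e^{u(x)d}\Lambda(x,\nabla u(x)),$$
where $\Lambda$ is a known, smooth, positive function. On $\|x\|\le3$, we have $p\ge c$, and the norms $\|p\|_\alpha$, $\|f\|_s$, $\|u\|_{1+\alpha}$ are bounded uniformly over $\mathbf M$.

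Put $\varrho=\epsilon^{\alpha/2}$ and fix an integer $M\ge d/\alpha$. Then $\varrho^{2M}\le1/n\le h^{2s}$. Split the sample into $M+1$ blocks of size $n_1=\lfloor n/(M+1)\rfloor$. The first block gives a pilot estimate of the surface. Each later block improves the estimate of $f$.

*The pilot.* Fix a sequence that is dense, in supremum norm, in the ball $\|u\|_{1+\alpha}\le A$. Let $\tilde u$ be its first element that fits the first block within $\epsilon^{1+\alpha}$.

Let $k_1$ be a smooth even kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil1+\alpha\rceil$. Write $k_\rho(x)=\rho^{-d}k_1(x/\rho)$, and put
$$\hat u=k_\epsilon*\tilde u,\qquad v=u-\hat u.$$
Then $|\nabla\hat u|_{k,\epsilon}\le C_k$ on the unit ball, and $v$ is observed at every sample point in the chart. Let $V(x)$ be the norm $\|\cdot\|_{1+\alpha}$ of $y\mapsto\epsilon^{-1-\alpha}v(x+\epsilon y)$ on $\|y\|\le d+2$.

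**Lemma 4.1** *For every $q\ge1$, $\sup_{\|x\|\le1}\mathrm EV(x)^q\le C_q$, uniformly over $\mathbf M$.*

This is a standard kind of bound for interpolation at random points; compare Krieg and Sonnleitner (2024). A proof is included in the Appendix.

Let $\mathcal X$ consist of the points of $\epsilon\mathbf Z^d$ in $\|x\|\le h$, and put
$$\bar V=1+\frac1{\#\mathcal X}\sum_{x\in\mathcal X}V(x)^4,\qquad\mathcal A=\Big\{\max_{x\in\mathcal X}\epsilon^\alpha V(x)\le\varrho\Big\}.$$
By Lemma 4.1 and Markov's inequality, $\mathrm E\bar V\le C$ and $\Pr(\mathcal A^c)\le C/n$.

*Local polynomials.* Write the Taylor polynomial of $f$ at $0$ as $\sum_{|\iota|<s}c^\circ_\iota(x/h)^\iota$. Choose smooth $K_\iota$, supported in $\|y\|\le1/2$, such that $\int K_\iota(y)y^{\iota'}dy=1\{\iota=\iota'\}$ for $|\iota|,|\iota'|<s$. For $K(x)=h^{-d}K_\iota(x/h)$,
$$\int Kf=c_\iota^\circ+O(h^s).\tag{11}$$
Let $\Theta$ be the set of vectors $c$ for which $1/(2A)\le\sum c_\iota y^\iota\le2A$ on the unit ball. It is compact and convex, and it contains $c^\circ$ for large $n$.

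*One step.* Suppose that the current estimate is $c\in\Theta$, and let $g(x)=\sum c_\iota(x/h)^\iota$. We estimate $\int Kf$ from a new block. Put $\hat\Lambda(x)=\Lambda(x,\nabla\hat u(x))$ and expand
$$\frac{\Lambda(x,\nabla\hat u(x)+y)}{\hat\Lambda(x)}=1+B(x)'y+\Gamma(x,y),\qquad\Gamma(x,y)=O(\|y\|^2).$$

The linear term is removed by integration by parts. Let $\mathcal L\phi=\operatorname{div}(\phi B)$ and
$$a=\sum_{j=0}^M\frac{v^j}{j!}\mathcal L^j(Kg).$$
Since
$$\int\frac{v^j}{j!}\mathcal L^j(Kg)\,B'\nabla v=-\int\frac{v^{j+1}}{(j+1)!}\mathcal L^{j+1}(Kg),$$
the terms telescope, and
$$\int a(1+B'\nabla v)=\int Kg-\int\frac{v^{M+1}}{(M+1)!}\mathcal L^{M+1}(Kg).\tag{12}$$

The term $\Gamma$ is estimated from close pairs. Expand
$$\frac{\Gamma(x,y)}{\Lambda(x,\nabla\hat u(x)+y)^2}=\sum_{2\le|\iota|\le M}\Gamma_\iota(x)y^\iota+O(\|y\|^{M+1}).$$
The coefficients $\Gamma_\iota$, like $B$, are smooth functions of $(x,\nabla\hat u(x))$. Put $a_\iota=ae^{-2ud}g^{-2}\Gamma_\iota$.

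Fix an even $N_0>2(M+1)\alpha$. Choose bounded functions $\Omega_\iota$, supported in the unit ball, with
$$\int\Omega_\iota(z)z^{\iota'}dz=\frac{\iota!}{|\iota|!}\,1\{\iota'=\iota\},\qquad|\iota'|\le M+N_0.\tag{13}$$
With sums over the new block, define
$$I_1=\frac1{n_1}\sum_j\frac{ae^{-ud}}{g\hat\Lambda}(X_j),\qquad I_2=\frac1{n_1(n_1-1)}\sum_{j\ne k}H(X_j,X_k),$$
where
$$H(x,y)=\sum_{2\le|\iota|\le M}a_\iota(x)\,\delta^{-d}\,\Omega_\iota\Big(\frac{y-x}\delta\Big)\Big(\frac{v(y)-v(x)}\delta\Big)^{|\iota|}.$$
Terms are zero when $X_j$ is outside the support of $K$ or $X_k$ is outside the chart. Both statistics can be computed from the data.

In the next three lemmas, expectations are conditional on the earlier blocks, and $\mathcal A$ is assumed to hold. We have $|\mathcal L^j(Kg)|_{k,\epsilon}\le Ch^{-d}\epsilon^{-j}$. Hence, on $\mathcal A$ and for $\|x\|\le3h/4$,
$$|v|\le\varrho\epsilon,\qquad\|\nabla v\|\le\varrho,\qquad|a-Kg|\le C\varrho h^{-d}.\tag{14}$$
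For the same reason, the functions $y\mapsto h^da_\iota(x+\epsilon y)$, $x\in\mathcal X$, have bounded norm $\|\cdot\|_\alpha$ on $\|y\|\le d+2$.

**Lemma 4.2** *The pair statistic satisfies*
$$\mathrm EI_2=\int(f/g)^2a\,\Gamma(x,\nabla v)\,dx+O(\bar V^{1/2}h^s).$$

Lemma 4.2 is proved in the Appendix. It gives the bias of one step.

**Lemma 4.3** $\ \mathrm E(I_1-I_2)=\int Kf+O(\varrho\|c-c^\circ\|+\bar V^{1/2}h^s)$.

*Proof.* Write $\Gamma=\Gamma(x,\nabla v)$. Then $\mathrm EI_1=\int(f/g)\,a\,(1+B'\nabla v+\Gamma)$, so
$$\mathrm EI_1-\int\frac{f^2}{g^2}a\Gamma=\int a(1+B'\nabla v)+\int\frac{f-g}g\,a\Big(1+B'\nabla v-\frac fg\Gamma\Big).$$
By (12) and (14), the first integral on the right is $\int Kg+O(\varrho^{M+1})$. By (14), the second is
$$\int K(f-g)+O\Big(\varrho\sup_{\|x\|\le h}|f-g|\Big).$$
The supremum is $O(\|c-c^\circ\|+h^s)$. Now apply Lemma 4.2. □

**Lemma 4.4** $\ \mathrm{Var}(I_1-I_2)\le C\bar Vh^{2s}$.

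*Proof.* Clearly $\mathrm{Var}\,I_1\le C/(nh^d)$. Let $[x]$ be a point of $\mathcal X$ nearest to $x$. Every term of $H$ contains at least two difference quotients of $v$, so
$$|H(x,y)|\le Ch^{-d}\delta^{-d}\epsilon^{2\alpha}V([x])^2\,1\{\|x\|\le h/2,\ \|y-x\|\le\delta\}.$$
Thus $\mathrm EH^2\le C\bar V\epsilon^{4\alpha}h^{-d}\delta^{-d}$. The conditional expectation of $H$ given either argument is $O(h^{-d})$ and vanishes outside the ball of radius $h$. The variance formula for U-statistics gives
$$\mathrm{Var}\,I_2\le\frac C{nh^d}+\frac{C\bar V\epsilon^{4\alpha}}{n^2h^d\delta^d}.$$
The assertion follows from (5). □

*Proof of the upper bound in Theorem 2.1.* Start from any $c^{(0)}\in\Theta$. Given $c^{(j)}$, compute $I_1-I_2$ from a new block for each of the kernels $K_\iota$. Let $c^{(j+1)}$ be the Euclidean projection of the resulting vector onto $\Theta$. By (11) and Lemmas 4.3 and 4.4, on $\mathcal A$,
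$$\mathrm E\big(\|c^{(j+1)}-c^\circ\|^2\mid\text{earlier blocks}\big)\le C\varrho^2\|c^{(j)}-c^\circ\|^2+C\bar Vh^{2s}.$$
Since $\Theta$ is bounded, after $M$ steps we have
$$\mathrm E\|c^{(M)}-c^\circ\|^2\le C\big(\varrho^{2M}+h^{2s}\,\mathrm E\bar V+\Pr(\mathcal A^c)\big)\le Ch^{2s}.$$
The number $Tf$ is a fixed linear combination of $h^{-|\iota|}c_\iota^\circ$, $|\iota|\le r$. The same combination of $h^{-|\iota|}c^{(M)}_\iota$ has mean squared error at most $Ch^{2(s-r)}$. □

## 5 Comparison of the Rates

Let us first compare with the round sphere. By Theorem 2.1, the rate $n^{-2(s-r)/(2s+d)}$ is attainable on $\mathbf M$ exactly when $\alpha\ge\alpha^*$. The threshold does not depend on $r$. By (4), it increases with $s$ to the limit $(\sqrt5-1)d/8$. Hence a fixed amount of smoothness of the surface suffices for densities of every smoothness. For $d=2$, the threshold is about $0.229$ when $s=2$, about $0.262$ when $s=4$, and always below $0.31$.

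Below the threshold, no estimator retains the spherical rate. The densities used to prove this are infinitely differentiable, so they meet the smoothness conditions of both of Klemelä's estimators. The surfaces used converge to $S_d$ together with their tangent planes.

For surfaces of bounded curvature, $\alpha=1$, the spherical rate is lost exactly when
$$s(d^2-4d-16)>2d(d+4).$$
This never happens for $d\le6$, and it happens for large $s$ whenever $d\ge7$. For the Laplacian of a density with $s=4$, the case compared by Klemelä, it happens exactly when $d\ge15$.

Let now $r=0$ and $\alpha<\alpha^*$. The minimax root mean squared error is of order $n^{-s\beta}$. Since $s>2\alpha$,
$$\frac{2\alpha}d<s\beta=\Big(1+\frac{2\alpha}d\Big)\Big(1+\frac d{4\alpha}+\frac d{2s}\Big)^{-1}<\frac{4\alpha}d.$$
The exponent is thus more than twice the exponent $\alpha/(2\alpha+d)$ that Berenfeld and Hoffmann (2021) obtain in their model.

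The second factor has the form of the exponents in Shen et al. (2020), for $d=1$, and Kennedy et al. (2024). The first factor arises because the surface is observed exactly. In Lemma 4.4, the part of the noise is played by the error in the slope of the pilot, which has size $n^{-\alpha/d}$. The coarse bumps of Section 3 show that this noise cannot be avoided.

## 6 Appendix

**Proof of Lemma 3.2.** Put $\ell=\epsilon^2\lambda^{1/4}$ and $\nu=\epsilon^{2\alpha}\lambda^{\alpha/3}$. By (6), each of
$$\ell/\delta,\qquad n^2\ell^d=\lambda^{d/4},\qquad\nu\ell^{-\alpha}=\lambda^{\alpha/12},\qquad\epsilon^{3\alpha}\delta^\alpha/\nu^2=\lambda^{\alpha/3}\tag{15}$$
is a negative power of $n$.

Let $W_1,W_2$ be independent Gaussian fields of variance one, obtained by convolving white noise on $S_d$ with rescalings of a smooth, compactly supported radial kernel. The covariance of the gradient of such a field is a multiple of the identity. The multiple is continuous in the radius of the kernel and is of the order of its inverse square. So we can choose radii of order $\ell$ for which the gradient covariances are $\ell^{-2}I$ and $3\ell^{-2}I$.

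For a smooth function $\phi$, to be chosen, put
$$w=\nu\ell\,(W_1\cos\phi+W_2\sin\phi).$$
This field has range of dependence at most $C\ell$. The variable $w(x)$ is $N(0,\nu^2\ell^2)$. Since its variance is constant, it is independent of $\nabla w(x)$. The vector $\nabla w(x)/\nu$ is distributed as
$$G=(1+2\sin^2\phi)^{1/2}\,Y+Y_0\,Q,\qquad Q=\ell\nabla\phi(x),$$
where $Y\in\mathbf R^d$ and $Y_0\in\mathbf R$ are independent and standard normal.

*Choice of $\phi$.* For $P,Q\in\mathbf R^d$ and real $\phi,\nu$, define
$$F(P,Q,\phi,\nu)=\frac1{\nu^2}\left(\frac{\mathrm EJ(P+\nu G)}{J(P)}-1\right)=\int_0^1(1-t)\,\frac{\mathrm E\,G'\nabla^2J(P+t\nu G)G}{J(P)}\,dt.$$
The last expression is smooth also at $\nu=0$, and $F(0,0,\phi,0)=\frac d2(1+2\sin^2\phi)$. At $\phi=\pi/4$ this equals $d$ and has a nonzero derivative.

By the implicit function theorem, the equation $F=d+y$ has a unique smooth solution $\phi=\Phi(P,Q,y,\nu)$ near $\pi/4$, for arguments near zero. By uniqueness, $\Phi$ is invariant under simultaneous orthogonal transformations of $P$ and $Q$. It can therefore be applied to tangent vectors of $S_d$.

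Take $y(x)=\eta(x)(1+d\nu^2)/\nu^2$. By (15), $y$ tends to zero in every norm $|\cdot|_{k,\delta}$, and so does $\nabla u$. Define
$$\phi_0=\pi/4,\qquad\phi_{j+1}=\Phi(\nabla u,\ell\nabla\phi_j,y,\nu).$$
By induction, for fixed $j,k$ and large $n$, these functions are well defined and satisfy
$$|\phi_j|_{k,\delta}\le C_{j,k},\qquad|\phi_{j+1}-\phi_j|_{k,\delta}\le C_{j,k}\,(\ell/\delta)\,|\phi_j-\phi_{j-1}|_{k+1,\delta}.$$
Thus $\sup|\phi_{j+1}-\phi_j|\le C_j(\ell/\delta)^j\le n^{-2}$ for some fixed $j$. With $\phi=\phi_j$, we obtain, uniformly in $x$,
$$\mathrm EJ(\nabla u+\nabla w)=J(\nabla u)(1+d\nu^2)(1+\eta)(1+O(n^{-2})).\tag{16}$$

*The prior.* Put $c_n=(1+d\nu^2)\exp(d^2\nu^2\ell^2/2)$ and
$$\tilde u=u+w,\qquad m=c_n^{-1}fe^{\tilde ud}J(\nabla\tilde u),\qquad Z=\int m\,d\mu,\qquad\tilde f=\frac f{c_nZ}.$$
Let $G_n=N(d\nu^2\ell^2,\nu^2\ell^2)$. By (16) and the independence of $w(x)$ and $\nabla w(x)$, every Borel set $D$ satisfies
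$$\mathrm E\big[m(x)1\{w(x)\in D\}\big]=p(x)\,G_n(D)\,(1+O(n^{-2})).\tag{17}$$
Hence $\mathrm EZ=1+O(n^{-2})$. The finite range of dependence gives $\mathrm{Var}\,Z\le C\ell^d=o(n^{-2})$.

The variables $\ell^j\nabla^jW_i(x)$ are Gaussian with bounded variances. Sobolev's inequality on balls of radius $\ell$ gives $\mathrm E|W_i|_{k,\ell}^q\le C_{k,q}\ell^{-d}$ for all large $q$. By (1) and (15), $\|w\|_{1+\alpha}\to0$ in probability.

So there is an event $\mathcal E$, of probability tending to one, on which $Z=1+o(1/n)$ and $\|w\|_{1+\alpha}=o(1)$. On $\mathcal E$ we have $(\tilde f,\tilde u)\in\mathbf M$. The prior is the law of this pair given $\mathcal E$. The construction is measurable in the triple, and all bounds are uniform.

Call a sample separated if its directions are at mutual distances larger than the range of dependence. Under the prior, the directions have the bounded density $m/Z$. So the sample is separated with probability $1-O(n^2\ell^d)=1-o(1)$. A set $\mathcal B$ of separated samples has probability at most
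$$(1+o(1))\int\mathrm E\Big[1_{\mathcal B}\big((x_j,\tilde u(x_j))_{j\le n}\big)\prod_jm(x_j)\Big]\,d\mu^n.$$
At separated points the pairs $(w(x_j),m(x_j))$ are independent. By (17), the last expression is $1+o(1)$ times the probability of $\mathcal B$ under the law in the lemma. This one-sided bound between probability measures implies the total variation bound. □

**Proof of Lemma 3.4.** Let $\Pi$ be the product law of $(\zeta,\xi)$. By the choice of the prior, $\mathbf P_i$ is a constant multiple of the measure
$$d\mathbf Q_i=\prod_{j=1}^nm_i(x_j)\,d\mu^n\,d\Pi.$$

*Step 1: clusters.* Consider the following condition on the directions:

(a) every sample point in $B_0$ has at most one other sample point within distance $100\rho_0$.

Given $(\zeta,\xi)$, the points are independent with a bounded density. By (5) and (7), the probability that (a) fails is at most
$$Cnh^d(n\rho_0^d)^2\le C\lambda^{2db_0-d-4\alpha}=o(1).$$

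Assume (a). The cluster of a sample point $x\in B_0$ is the set of sample points at distance less than $10\rho_0$ from $x$. A cluster has one or two points, and two clusters are equal or disjoint. In each cluster fix a point $x\in B_0$, and assign a scale $\rho\in\mathcal S$ as follows.

- For a single point, take $\rho=\rho_0$.
- For a pair, let $R\ge100\rho_0$ be the distance from $x$ to the nearest sample point outside the pair. Take the largest $\rho\in\mathcal S$ with $\rho\le R/5$. Then $\rho\ge\min\{\epsilon,R/10\}\ge10\rho_0$.

Choose $z\in\mathcal Z_\rho$ with $\|z-x\|<\rho$, by a fixed rule. In both cases $\chi_{\rho,z}$ equals one near the points of the cluster and vanishes near every other sample point. Put
$$t=\tau/\sigma_\rho=\gamma\lambda^\alpha(\epsilon/\rho)^{b_1}.$$
Then $\tau\le t\le\lambda^{\alpha-b_0b_1}$, so $t^N\le n^{-3}$.

Call a cluster tight if it is a pair at distance at most $6\delta$. The expected number of pairs at such a distance, with one point in $B_0$, is at most $Cn^2h^d\delta^d=C\lambda^{-4\alpha}$. Given such a pair, $\Pr(R\le y\epsilon)\le Cy^d$. Since $4b_1<d$, we get $\mathrm E\max\{1,\epsilon/R\}^{4b_1}\le C$. Therefore
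$$\mathrm E\Big[1_{\rm(a)}\sum_{\rm tight}t^4\Big]\le C\gamma^4.$$

Let $\mathcal G$ be the set of configurations that satisfy (a) and $\sum_{\rm tight}t^4\le\gamma^2$. Then
$$\mathbf P_i(\mathcal G^c)\le C\gamma^2+o(1),\qquad i=0,1.\tag{18}$$
Since $t\ge\gamma\lambda^\alpha$, on $\mathcal G$ we also have
$$\tau^2\,\#\{\text{tight clusters}\}\le\delta^{2\alpha}\lambda^{-4\alpha}=(\epsilon^2/\delta)^{2\alpha}=o(1).\tag{19}$$

*Step 2: additional observations.* Fix a configuration in $\mathcal G$. The private variables of a cluster are the chosen $\zeta_{\rho,z}$ and those $\xi_y$ for which the support of $\psi_y$ meets the cluster. For the rest of the proof, write them as $\zeta$ and $\xi$. Their number is bounded. They affect neither $u_i$ nor $m_i$ at any sample point outside the cluster.

Let $S\in\mathbf R^{d+2}$ be the solution of least norm of
$$\sigma_\rho\,S'\binom\rho{x-z}=w_i(x),\qquad x\text{ in the cluster}.$$
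It is a linear function of the values $w_i(x)$, and this function is the same for $i=0,1$. The values are $O(\tau\delta\|\xi\|)$, and for a pair their difference quotient is $O(\tau\|\xi\|)$. Interpolating them by an affine function gives $\|S\|\le Ct\|\xi\|$.

Put $\zeta^*=\zeta+S$, and let $v^*$ be $v$ with $\zeta$ replaced by $\zeta^*$. Then $u_i=v^*$ at the points of the cluster.

Reveal the configuration, all variables that are not private, and the vector $\zeta^*$ of each cluster. Sample points in no cluster lie outside $B_0$, where $u_0=u_1$ and $m_0=m_1$. So the data are the same function of the revealed variables under both hypotheses. It suffices to compare the laws of the revealed variables.

Under $\mathbf Q_i$, their density is a factor not depending on $i$ or on the vectors $\zeta^*$, times the product over clusters of
$$g_i(\zeta^*)=\mathrm E_\xi H_i(\zeta^*,\xi).$$
Here $\mathrm E_\xi$ refers to the product law, and by (10),
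$$H_i(\zeta^*,\xi)=\pi_0^4(\zeta^*-S)\prod_xe^{v^*(x)d}J(P_x)\left[1+P_x'G_x+\tfrac12\|G_x\|^2-i\theta(x)\right].$$
The product is over the cluster, $G_x=\nabla w_i(x)$, and $P_x$ is $\nabla v(x)$ evaluated at $\zeta=\zeta^*-S$. For fixed $\zeta^*$, the vector $P_x$ is an affine function of $S$ with bounded coefficients.

The map $\xi\mapsto(S,(G_x)_x)$ is linear, with norm at most $Ct$. The functions $g_i$ vanish outside a fixed ball, and $\int g_i=1+o(1)$.

*Step 3: clusters that are not tight.* Suppose first that $\xi$ is exactly standard normal. By (8), $w_i(x)$ has the same law for both $i$ and is independent of $G_x$. Different points of the cluster depend on disjoint coordinates of $\xi$. Conditionally on the values $w_i(x)$, the square brackets in $H_i$ are therefore independent, with means
$$1+\tfrac12\mathrm E\|\nabla w_i(x)\|^2-i\theta(x).$$
By (8), these means do not depend on $i$. Hence $\mathrm EH_0=\mathrm EH_1$ for normal $\xi$.

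The function $H_i$ is smooth and compactly supported in $S$, and is a polynomial of degree at most four in the $G_x$. For $\zeta^*$ in the fixed ball, its derivatives of order $N$ in $\xi$ are thus at most $Ct^N(1+\|\xi\|)^4$. Its Taylor polynomial of degree $N-1$ has the same expectation for normal $\xi$ and for the actual $\xi$. Consequently,
$$\int|g_0-g_1|\le Ct^N\le n^{-2}.\tag{20}$$

*Step 4: tight clusters.* Put $H^\circ(\zeta^*)=H_0(\zeta^*,0)$. This function lies between two positive multiples of $\pi_0^4$, and $H_1(\zeta^*,0)=H^\circ(\zeta^*)(1+O(\tau^2))$.

The function $\pi_0^4$ and its derivatives of orders one and two are $O(\pi_0^2)$. On the bounded range of $\xi$, the second derivatives of $H_i$ in $\xi$ are therefore at most $Ct^2(\pi_0(\zeta^*)+t)^2$. Since $\mathrm E_\xi\xi=0$,
$$|g_i-H^\circ|\le Ct^2(\pi_0+t)^2.$$
Where $\pi_0\le t$, use $(\sqrt{g_i}-\sqrt{H^\circ})^2\le|g_i-H^\circ|$. Elsewhere use $(\sqrt{g_i}-\sqrt{H^\circ})^2\le|g_i-H^\circ|^2/H^\circ$. Both bounds are $O(t^4)$, so
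$$\int(\sqrt{g_0}-\sqrt{g_1})^2\le Ct^4.\tag{21}$$

The total mass of $g_i$ is the expectation of $\prod_xm_i(x)$ over the private variables. For fixed $\zeta$, the terms linear in $\xi$ have mean zero, and
$$\mathrm E_\xi\prod_xm_i(x)=(1+O(\tau^2))\prod_xe^{v(x)d}J(\nabla v(x)).$$
Hence
$$\int g_1\Big/\int g_0=1+O(\tau^2).\tag{22}$$

*Step 5: conclusion.* Integrate out the vectors $\zeta^*$. By (19), (20), and (22), the resulting marginals of $\mathbf Q_0$ and $\mathbf Q_1$ have ratio $1+o(1)$, uniformly on $\mathcal G$. So the corresponding marginals of $\mathbf P_0(\cdot\mid\mathcal G)$ and $\mathbf P_1(\cdot\mid\mathcal G)$ are within $o(1)$ in total variation.

Given the other revealed variables, the vectors $\zeta^*$ are independent, with densities $g_i/\int g_i$. Normalization increases the Hellinger distances by at most a constant factor, and squared Hellinger distance is subadditive over products. By (20) and (21), the squared Hellinger distance between the two conditional laws is at most
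$$C\sum_{\rm tight}t^4+C/n\le C\gamma^2+o(1).$$
Together with (18), this proves the lemma. □

**Proof of Lemma 4.1.** The moment conditions on $k_1$ show that $\tilde u-\hat u$ contributes at most $C$ to $V(x)$. Let $Q$ be the Taylor polynomial of $u-\tilde u$ at $x$, of the largest degree $l<1+\alpha$. Let $1\le R\le1/\epsilon$. At the points of the first block within distance $R\epsilon$ of $x$, we have $|Q|\le C(R\epsilon)^{1+\alpha}$.

By equivalence of norms on polynomials, there is $c_0>0$ such that the supremum of a polynomial of degree $l$ on the unit ball is at most twice its supremum on any $c_0$-dense subset. Since $p\ge c$, the first block is $c_0R\epsilon$-dense in the ball of radius $R\epsilon$ about $x$, except with probability $Ce^{-cR^d}$.

When it is dense, $\|\nabla^jQ(x)\|\le C(R\epsilon)^{1+\alpha-j}$ for $j\le l$, and so $V(x)\le CR^{1+\alpha}$. Also $V(x)\le C\epsilon^{-1-\alpha}$ always. Integrating the tail bound proves the lemma. □

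For Lemma 4.2 we need the fact that an integral of shifted Hölder functions can be approximated to twice their order of smoothness.

**Lemma 6.1** *Let $\phi_0,\dots,\phi_q$, $q\ge1$, be functions on $\mathbf R^d$ with $\|\phi_j\|_\alpha\le1$, and let $\phi_0$ be supported in a fixed ball. Put*
$$\Xi(y_1,\dots,y_q)=\int\phi_0(x)\prod_{j=1}^q\phi_j(x+y_j)\,dx.$$
*Let $N_0>2q\alpha$ be even, and let $0<\lambda\le1$. There is a polynomial $P$ of degree less than $N_0$, with $P(0)=\Xi(0)$, such that $|\Xi-P|\le C\lambda^{2\alpha}$ whenever all $\|y_j\|\le\lambda$.*

*Proof.* Let $\mathcal K$ be convolution with $k_\lambda$. Then $\sup|(I-\mathcal K)\phi|\le C\lambda^\alpha\|\phi\|_\alpha$. Split each function as $\phi_j=\phi_j^-+\phi_j^+$, where $\phi_j^+=(I-\mathcal K)^2\phi_j$, and expand the product.

Terms with at least two factors $\phi_j^+$ are $O(\lambda^{2\alpha})$. After a translation, a term with exactly one such factor has the form $\int\Psi\,(I-\mathcal K)^2\phi_j$, with $\|\Psi\|_\alpha\le C$. Since $k_1$ is even, it equals
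$$\int(I-\mathcal K)\Psi\cdot(I-\mathcal K)\phi_j=O(\lambda^{2\alpha}).$$

Let $\Xi^-$ be the remaining term. The derivatives of $\phi_j^-=\mathcal K(2I-\mathcal K)\phi_j$ of order $k$ are $O(\lambda^{-k})$ for all $k$, and $O(\lambda^{\alpha-k})$ for $k>\alpha$.

Consider a derivative of $\Xi^-$ of order $N_0$. If one factor carries more than $N_0/2$ derivatives, integrate by parts until it carries exactly $N_0/2$. In every resulting term, at least two factors carry at least $N_0/(2q)>\alpha$ derivatives each. So the derivative is $O(\lambda^{2\alpha-N_0})$.

Take for $P$ the Taylor polynomial of $\Xi^-$ at zero of degree $N_0-1$, plus the constant $\Xi(0)-\Xi^-(0)=O(\lambda^{2\alpha})$. □

**Proof of Lemma 4.2.** Fix $\iota$, and put $m=|\iota|$. We have
$$\frac{v(x+\delta z)-v(x)}\delta=\int_0^1z'\nabla v(x+t\delta z)\,dt.$$
So the contribution of $\iota$ to $\mathrm EI_2$ is
$$\sum_{k\in\{1,\dots,d\}^m}\int\Omega_\iota(z)\,z_{k_1}\cdots z_{k_m}\int_{[0,1]^m}\Xi_k(\delta z,t_1\delta z,\dots,t_m\delta z)\,dt\,dz,\tag{23}$$
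where
$$\Xi_k(y_0,\dots,y_m)=\int a_\iota(x)p(x)\,p(x+y_0)\prod_{j=1}^m\partial_{k_j}v(x+y_j)\,dx.$$

Split $a_\iota$ by a smooth partition of unity on the cubes $x+[-\epsilon,\epsilon]^d$, $x\in\mathcal X$, and rescale each cube by $\epsilon$. On the rescaled ball of radius $d+2$, the norms $\|\cdot\|_\alpha$ of $a_\iota p$, $p$, and $\partial_{k_j}v$ are at most $Ch^{-d}$, $C$, and $C\epsilon^\alpha V(x)$, respectively. The rescaled shifts have length at most $\lambda$.

After multiplication by fixed cutoffs, Lemma 6.1 applies with $q=m+1$. Thus, in (23), $\Xi_k$ may be replaced by a polynomial of degree less than $N_0$ with constant term $\Xi_k(0)$. Since $m\ge2$ and $\epsilon^\alpha V(x)\le1$ on $\mathcal A$, the error is at most
$$C\lambda^{2\alpha}(\epsilon/h)^d\sum_{x\in\mathcal X}(\epsilon^\alpha V(x))^m\le C\delta^{2\alpha}\bar V^{1/2}=Ch^s\bar V^{1/2}.$$

By (13), the nonconstant terms of the polynomials contribute nothing to (23), and the constant terms contribute $\int a_\iota p^2(\nabla v)^\iota$. Finally, the definition of $a_\iota$ and (14) give
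$$\sum_{2\le|\iota|\le M}\int a_\iota p^2(\nabla v)^\iota=\int(f/g)^2a\,\Gamma(x,\nabla v)\,dx+O(\varrho^{M+1}),$$
and $\varrho^{M+1}\le h^s$. □
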